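# Weakly simultaneously diagonalizable matrices: exact criteria, rates and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Li and Zhang call a finite set of real symmetric matrices TWSD if congruences of determinant one drive all off-diagonal entries to zero, and TWSD-B if the diagonal entries can also be kept bounded. They characterized TWSD-B for pairs and for positive definite sets. We characterize it for all finite sets. A set $\{A_i\}$ with a nonsingular pencil $S$ is TWSD-B exactly when the matrices $S^{-1}A_i$ are simultaneously triangularizable over $\mathbb R$. In that case we also find the optimal order of convergence in terms of the condition number. A singular set is TWSD-B exactly when it has a shrunk subspace. Consequently, TWSD-B is a closed property, and it is decidable in polynomial time for rational input.

We characterize TWSD for pairs and for sets with a positive definite pencil. A pair $\{A,B\}$ fails to be TWSD exactly when $A$ is nonsingular and the minimal polynomial of $A^{-1}B$ is an irreducible quadratic. When the number of matrices is part of the input, deciding TWSD for rational sets containing the identity is $\exists\mathbb R$-complete.

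**Keywords.** weak simultaneous diagonalization, congruence, simultaneous triangularization, noncommutative rank, matrix geometric mean

## 1. Introduction

Consider real symmetric $m\times m$ matrices
$$\mathcal C=\{A_1,\dots,A_L\}.\tag{1}$$
The set $\mathcal C$ is *simultaneously diagonalizable* (SD) if some $P\in\mathbf{SL}_m(\mathbb R)$ makes every $P^{\mathsf T}A_iP$ diagonal. Criteria for SD can be found in [10, 5]. Since SD is restrictive, Wang and Jiang [16] and Ding, Li and Zhang [6] introduced asymptotic versions of it. In the terminology of [6], the set $\mathcal C$ is

- *transformation based weakly SD* (TWSD) if there are $P_k\in\mathbf{SL}_m(\mathbb R)$ with $\operatorname{offdiag}(P_k^{\mathsf T}A_iP_k)\to0$ for all $i$;
- *bounded TWSD* (TWSD-B) if there are $P_k\in\mathbf{SL}_m(\mathbb R)$ such that each $P_k^{\mathsf T}A_iP_k$ converges to a diagonal matrix;
- *decomposition based weakly SD* (DWSD) if $(A_1,\dots,A_L)$ is a limit of SD tuples. This is the ASDC property of [16].

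Elements of $\operatorname{span}(\mathcal C)$ are called *pencils*. The set is *nonsingular*, or *positive definite*, if it has a pencil with that property. It is *singular* if all its pencils are singular.

The central result of [6] concerns pairs. If $A$ is nonsingular, then $\{A,B\}$ is TWSD-B if and only if $A^{-1}B$ has real spectrum, and every singular pair is TWSD-B [6, Theorems 3.8 and 3.9]. For positive definite sets, TWSD-B reduces to SD. For other nonsingular sets with $L\ge3$, that paper gives necessary conditions and sufficient conditions which do not match [6, Theorems 3.10, 3.11, 3.13 and 3.14]. It also gives sufficient conditions for TWSD, and asks in its Section 9 whether three of its sufficient conditions are necessary.

In this paper we extend the characterization of TWSD-B from pairs to all finite sets. We also characterize TWSD for pairs and for positive definite sets. Table 1 lists the criteria, where $\mathcal CX=\sum_iA_iX$ for a subspace $X\subseteq\mathbb R^m$.

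**Table 1.** Necessary and sufficient conditions.

| Notion | Assumption | Condition | Result |
|---|---|---|---|
| TWSD-B | nonsingular pencil $S$ | the $S^{-1}A_i$ are simultaneously triangularizable over $\mathbb R$ | Theorem 3.2 |
| TWSD-B | singular set | $\dim\mathcal CX<\dim X$ for some $X$ | Theorem 3.7 |
| TWSD | pair $\{A,B\}$ | $A$ is singular, or the minimal polynomial of $A^{-1}B$ is not an irreducible quadratic | Theorem 4.2 |
| TWSD | positive definite set | $\dim\mathcal CX<2\dim X$ for some $X$ on which $\mathcal C$ is SD | Theorem 4.4 |

We prove three further results.

- For a nonsingular TWSD-B set that is not SD, the least off-diagonal error attainable with condition number at most $\kappa$ and bounded transformed matrices has order $\kappa^{-1/(s-1)}$. Here $s$ is the nilpotency index of the radical of the algebra generated by the $S^{-1}A_i$ (Theorem 3.4).
- For rational input with $m$ and $L$ variable, TWSD-B is decidable in polynomial time, whereas TWSD is $\exists\mathbb R$-hard, and hence NP-hard (Corollary 3.9 and Theorem 4.5).
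- Every DWSD set is TWSD-B. The converse fails for a nonsingular triple of order three (Section 5).

Examples 4.3 and 5.2 answer all three parts of the question from [6] in the negative. We do not characterize TWSD for three or more matrices without a positive definite pencil.

TWSD-B is a property of an orbit closure, and the criteria in Section 3 are guided by invariant theory, in particular by [12, 13]. For similarity, it is classical that the orbit closure of a tuple contains its semisimplification [1]. The complex tuples of quadratic forms that can be driven to zero are described in [15, 4], and Lemma 3.5 is a real version of that description. Our proofs are direct and do not use this theory.

Section 2 collects the tools. Sections 3 and 4 treat TWSD-B and TWSD, Section 5 compares the notions, and Section 6 lists open problems. The longer proofs are in the two appendices.

## 2. Preliminaries

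### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{cond}(P)=\|P\|_2\|P^{-1}\|_2$. For subspaces $Y\subseteq X$, the Euclidean orthogonal complement of $Y$ in $X$ is $X\ominus Y$.

Vectors $x,y$ are *$\mathcal C$-orthogonal* if $x^{\mathsf T}A_iy=0$ for all $i$. Thus $(\mathcal CX)^\perp$ consists of the vectors that are $\mathcal C$-orthogonal to $X$. We say that $\mathcal C$ is *SD on $X$* if $X$ has a basis of pairwise $\mathcal C$-orthogonal vectors. The subspace $X$ is *shrunk* if $\dim\mathcal CX<\dim X$.

To *normalize* an invertible matrix $P$ means to divide it by $|\det P|^{1/m}$ and, if necessary, change the sign of one column, so that the result lies in $\mathbf{SL}_m(\mathbb R)$. Normalization shows that TWSD and TWSD-B are invariant under all invertible congruences. Both depend only on $\operatorname{span}(\mathcal C)$.

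**Lemma 2.1.** The set $\mathcal C$ is TWSD if and only if there are matrices $P_k$ with $|\det P_k|\to\infty$ such that all $\operatorname{offdiag}(P_k^{\mathsf T}A_iP_k)$ remain bounded.

*Proof.* Given such matrices, normalize them. Conversely, if $P_k\in\mathbf{SL}_m(\mathbb R)$ has off-diagonal error $\delta_k\to0$, multiply it by $(\delta_k+1/k)^{-1/2}$. ∎

### 2.2. Triangularizable algebras

The next lemma is a standard consequence of Wedderburn's theorem. See [11] for background.

**Lemma 2.2.** A unital subalgebra $\mathfrak A\subseteq\mathbb R^{m\times m}$ is simultaneously triangularizable over $\mathbb R$ if and only if $\operatorname{tr}F^2\ge0$ for all $F\in\mathfrak A$.

*Proof.* Necessity is clear, so assume the inequality. Suppose $F\in\mathfrak A$ has a nonreal eigenvalue $\lambda$. Interpolation gives a real polynomial $p$ with $p(\lambda)=\mathrm i$ and $p(\bar\lambda)=-\mathrm i$ that vanishes at the other eigenvalues. Then $\operatorname{tr}p(F)^2<0$, a contradiction.

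Hence every element of $\mathfrak A$, and of any quotient of $\mathfrak A$, is annihilated by a nonzero polynomial with only real roots. The quotient by the radical is a product of matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Every such factor other than $\mathbb R$ contains an element whose minimal polynomial is divisible by $x^2+1$. So all factors equal $\mathbb R$, and all simple $\mathfrak A$-modules have dimension one. A composition series of $\mathbb R^m$ now triangularizes $\mathfrak A$. ∎

For a triangularizable algebra $\mathfrak A$, the radical $\mathfrak J$ consists of the elements with zero diagonal in a triangularizing basis. Its *nilpotency index* is the least $s\ge1$ with $\mathfrak J^s=0$. We have $s\le m$.

### 2.3. The geometric mean

For $H,K\succ0$, put $H\#K=H^{1/2}(H^{-1/2}KH^{-1/2})^{1/2}H^{1/2}$.

**Lemma 2.3** ([2], [3, Section 4.1]). The matrix $H\#K$ is the largest symmetric matrix $G$, in the semidefinite order, for which
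$$\begin{bmatrix}H&G\\G&K\end{bmatrix}\succeq0.$$
The mean is symmetric and monotone in its arguments. It commutes with inversion and with invertible congruences.

## 3. Characterizations of TWSD-B

### 3.1. Characterizations of TWSD-B for a nonsingular set

Fix a nonsingular pencil $S$ and put $M_i=S^{-1}A_i$. Let $\mathfrak A$ be the unital algebra generated by the $M_i$. A congruence of $\mathcal C$ acts on $\mathfrak A$ by similarity.

A triangular family is easily made almost diagonal by a similarity. The difficulty is to do so while keeping $S$ diagonal. The following lemma, proved in Appendix A, achieves this.

**Lemma 3.1.** Suppose $\mathfrak A$ is triangularizable over $\mathbb R$, and let $s$ be the nilpotency index of its radical. If $s=1$, then $\mathcal C$ is SD. In general, after a fixed congruence, there are diagonal matrices $D_i$ and a constant $C$ with the following property. For each $0<\varepsilon\le1$, some $P_\varepsilon\in\mathbf{SL}_m(\mathbb R)$ satisfies
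$$P_\varepsilon^{\mathsf T}SP_\varepsilon=S,\qquad \|P_\varepsilon^{\mathsf T}A_iP_\varepsilon-D_i\|_2\le C\varepsilon\quad(1\le i\le L),\qquad \operatorname{cond}(P_\varepsilon)\le\varepsilon^{-(s-1)}.$$

**Theorem 3.2.** Let $\mathcal C$ be as in (1), with a nonsingular pencil $S$. The following are equivalent:

(i) $\mathcal C$ is TWSD-B;

(ii) $S^{-1}A_1,\dots,S^{-1}A_L$ are simultaneously triangularizable over $\mathbb R$;

(iii) $\operatorname{tr}F^2\ge0$ for all $F\in\mathfrak A$.

*Proof.* Lemma 2.2 gives (ii) ⇔ (iii), and Lemma 3.1 gives (ii) ⇒ (i).

Assume (i), with sequence $P_k$. The limit of $P_k^{\mathsf T}SP_k$ is diagonal and has determinant $\det S\ne0$. Therefore
$$P_k^{-1}M_iP_k=(P_k^{\mathsf T}SP_k)^{-1}(P_k^{\mathsf T}A_iP_k)$$
converges to a real diagonal matrix. The same then holds for $P_k^{-1}FP_k$ for every $F\in\mathfrak A$. Taking the trace of the square gives (iii). ∎

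For a pair, this is [6, Theorem 3.8]. Commuting matrices with real spectra satisfy (ii). So the Jordan block hypothesis in [6, Theorem 3.13] and the restriction to triples in [6, Theorem 3.14] can both be removed.

The necessary condition in [6, Theorem 3.11] is that the $M_i$ have real spectra and nilpotent commutators. The example given there to show that it is not sufficient contains a nonsymmetric matrix. Here is a symmetric example.

**Example 3.3.** Let $\mathcal C=\{S,SM_1,SM_2\}$, where
$$S=\operatorname{Diag}(1,-1,-1),\qquad M_1=\operatorname{Diag}(0,1,2),\qquad M_2=\begin{bmatrix}0&-1&0\\1&10&-1\\0&-1&20\end{bmatrix}.$$
All three members of $\mathcal C$ are symmetric. The Gershgorin discs of $M_2$ are disjoint, so its spectrum is real. The commutator
$$[M_1,M_2]=\begin{bmatrix}0&1&0\\1&0&1\\0&-1&0\end{bmatrix}$$
is nilpotent. However, $\mathfrak A$ contains all diagonal matrices, and hence contains $F=e_1e_2^{\mathsf T}-e_2e_1^{\mathsf T}$. Since $\operatorname{tr}F^2=-2$, the set is not TWSD-B.

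The construction in Lemma 3.1 has the best possible order of convergence. To state this, define
$$\delta_R(\kappa)=\inf\Big\{\max_i\|\operatorname{offdiag}(P^{\mathsf T}A_iP)\|:\ P\in\mathbf{SL}_m(\mathbb R),\ \operatorname{cond}(P)\le\kappa,\ \max_i\|P^{\mathsf T}A_iP\|\le R\Big\}.$$

**Theorem 3.4.** Let $\mathcal C$ be nonsingular and TWSD-B, but not SD. Let $s\ge2$ be the nilpotency index of the radical of $\mathfrak A$. For each sufficiently large $R$, there are $c_1,c_2>0$, depending on $\mathcal C$ and $R$, such that
$$c_1\kappa^{-1/(s-1)}\le\delta_R(\kappa)\le c_2\kappa^{-1/(s-1)}$$
for all sufficiently large $\kappa$.

The proof is in Appendix A. For a pair $\{A,B\}$ with $A$ nonsingular, $s$ is the size of the largest Jordan block of $A^{-1}B$.

### 3.2. Characterizations of TWSD-B for a singular set

The next two lemmas allow the tuple to vary, which will be needed in Section 5.

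**Lemma 3.5.** (i) If $\mathcal C$ has a shrunk subspace, then there are $P_k\in\mathbf{SL}_m(\mathbb R)$ with $P_k^{\mathsf T}A_iP_k\to0$ for all $i$.

(ii) Suppose $A_i^{(k)}\to A_i$ and $P_k^{\mathsf T}A_i^{(k)}P_k\to0$ for all $i$, where $P_k\in\mathbf{SL}_m(\mathbb R)$. Then $\mathcal C$ has a shrunk subspace.

*Proof.* (i) Let $X$ be shrunk and put $Y=(\mathcal CX)^\perp$. Then $\dim X+\dim Y>m$, and $X\cap Y$ is $\mathcal C$-orthogonal to $X+Y$. Choose a basis adapted to $X\cap Y\subseteq X+Y\subseteq\mathbb R^m$. Multiply its three groups of vectors by $k$, $1$ and $1/k$, respectively. All transformed entries stay bounded, while the determinant is a nonzero constant times $k^{\dim X+\dim Y-m}$. Normalizing gives the required sequence.

(ii) Take singular value decompositions $P_k=U_k\Sigma_kV_k^{\mathsf T}$, with singular values $\sigma_1\ge\dots\ge\sigma_m$ depending on $k$. We have $\prod_a\sigma_a\sigma_{m+1-a}=1$. After passing to a subsequence, $U_k\to U$ and $\sigma_a\sigma_{m+1-a}\ge1$ for one fixed $a$. For $p\le a$ and $q\le m+1-a$,
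$$|(U_k^{\mathsf T}A_i^{(k)}U_k)_{pq}|\le\sigma_p\sigma_q|(U_k^{\mathsf T}A_i^{(k)}U_k)_{pq}|\le\|P_k^{\mathsf T}A_i^{(k)}P_k\|\to0.$$
Let $X$ be spanned by the first $a$ columns of $U$. Then $\mathcal CX$ is orthogonal to the first $m+1-a$ columns, so $\dim\mathcal CX\le a-1$. ∎

**Lemma 3.6.** If $\mathcal C$ is singular and is a limit of TWSD-B tuples $(A_i^{(k)})_i$, then it has a shrunk subspace.

*Proof.* For each $k$, let $(D_i^{(k)})_i$ be a diagonal limit of determinant-one congruences of $(A_i^{(k)})_i$. Put $\ell_a^{(k)}(x)=\sum_ix_i(D_i^{(k)})_{aa}$. Then
$$\prod_{a=1}^m\ell_a^{(k)}(x)=\det\Big(\sum_ix_iA_i^{(k)}\Big).\tag{2}$$
The coefficients of this polynomial tend to zero because $\mathcal C$ is singular. By compactness, the coefficient norm of a product of $m$ linear forms of norm one is bounded below by a positive constant. Hence $\pi_k=\prod_a\|\ell_a^{(k)}\|\to0$.

If $\pi_k>0$, a diagonal congruence of determinant one makes every $\|\ell_a^{(k)}\|$ equal to $\pi_k^{1/m}$. If $\pi_k=0$, such a congruence makes all these norms as small as we wish. Compose it with a sufficiently late term of the sequence defining $(D_i^{(k)})_i$. This gives $P_k\in\mathbf{SL}_m(\mathbb R)$ with $P_k^{\mathsf T}A_i^{(k)}P_k\to0$, and Lemma 3.5(ii) applies. ∎

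**Theorem 3.7.** A singular set $\mathcal C$ is TWSD-B if and only if it has a shrunk subspace. In that case all the diagonal limits can be taken to be zero.

*Proof.* Combine Lemma 3.5(i) with Lemma 3.6 for a constant sequence. ∎

By Kronecker's canonical form, every singular pair has a shrunk subspace, so we recover [6, Theorem 3.9]. That statement does not extend to triples.

**Example 3.8.** Let $K_1,K_2,K_3$ be the matrices $e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}$ for $1\le a<b\le3$. They span the standard example of a singular matrix space without a shrunk subspace. Put
$$A_i=\begin{bmatrix}0&K_i\\K_i^{\mathsf T}&0\end{bmatrix}.$$
This triple is singular, and $\sum_iA_i^2=2I_6$. If $\Pi$ and $\Pi'$ are the orthogonal projections onto $X$ and $\mathcal CX$, then
$$2\dim X=\sum_i\|A_i\Pi\|^2=\sum_i\|\Pi'A_i\Pi\|^2\le\sum_i\|\Pi'A_i\|^2=2\dim\mathcal CX.$$
So the triple is not TWSD-B.

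### 3.3. An algorithm for a general set

Deciding whether a matrix space is singular is a form of polynomial identity testing. The following procedure avoids that problem.

**Algorithm 1** (deciding TWSD-B).

1. Compute $S(t)=\sum_{i=1}^Lt^{i-1}A_i$ for $t=0,1,\dots,m(L-1)$.
2. If one of these matrices is nonsingular, take it as $S$ and compute a basis $F_1,\dots,F_d$ of $\mathfrak A$. Answer yes exactly when $[\operatorname{tr}(F_aF_b)]_{a,b}\succeq0$.
3. Otherwise, answer yes exactly when $\mathcal C$ has a shrunk subspace.

**Corollary 3.9.** Algorithm 1 is correct. For rational input it runs in deterministic polynomial time.

*Proof.* Step 2 is correct by Theorem 3.2.

In Step 3, the polynomial $\det S(t)$ has degree at most $m(L-1)$, so it vanishes identically. Suppose $\mathcal C$ is TWSD-B. As in (2), $\det\sum_ix_iA_i$ is a product of real linear forms. One of them vanishes at $(1,t,\dots,t^{L-1})$ for all $t$, and is therefore zero. Thus $\mathcal C$ is singular, and Theorem 3.7 gives a shrunk subspace. The converse is Lemma 3.5(i).

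A basis of $\mathfrak A$ is found by starting from $I_m$, multiplying by the generators, and retaining independent products. At most $m^2$ words are retained, each of length less than $m^2$. So Step 2 uses rational linear algebra on data of polynomial size.

A shrunk subspace exists exactly when the noncommutative rank is less than $m$. For rational matrices, this condition is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, and it is decidable in deterministic polynomial time [7, 9]. ∎

## 4. Characterizations of TWSD

### 4.1. A sufficient condition

The rescaling in [6, Theorem 4.5] requires a block diagonal splitting. The following version does not.

**Lemma 4.1.** Suppose $\mathcal C$ is SD on a subspace $X$ such that
$$X\cap(\mathcal CX)^\perp=0,\qquad \dim\mathcal CX<2\dim X.$$
Then $\mathcal C$ is TWSD.

*Proof.* Form a basis of $\mathbb R^m$ from a $\mathcal C$-orthogonal basis of $X$, a basis of $(\mathcal CX)^\perp$, and $\dim\mathcal CX-\dim X$ further vectors. Multiply the three groups by $k$, $1$ and $1/k$. The off-diagonal entries stay bounded, and the determinant grows like $k^{2\dim X-\dim\mathcal CX}$. Apply Lemma 2.1. ∎

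### 4.2. Characterization of TWSD for a pair

**Theorem 4.2.** A pair $\{A,B\}$ of real symmetric matrices fails to be TWSD if and only if $A$ is nonsingular and
$$(A^{-1}B-\alpha I_m)^2=-\beta^2I_m$$
for some real $\alpha$ and $\beta\ne0$.

The proof is in Appendix B. The theorem shows that a pair can be TWSD without any real eigenvalue.

**Example 4.3.** Let
$$\Sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \Sigma_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad A=\operatorname{Diag}(\Sigma_1,\Sigma_1),\qquad B_t=\operatorname{Diag}(\Sigma_2,t\Sigma_2).$$
The eigenvalues of $A^{-1}B_t$ are $\pm\mathrm i$ and $\pm t\mathrm i$. By Theorem 4.2, the pair is TWSD for $t>1$ but not for $t=1$.

For $t>1$ there is no real eigenvalue. By Theorem 3.2, no congruence splits off a TWSD-B diagonal block either. Hence the conditions in [6, Theorem 4.5 and Corollary 4.6] are not necessary.

### 4.3. Characterization of TWSD for a positive definite set

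For positive definite sets, Lemma 4.1 accounts for every instance of TWSD.

**Theorem 4.4.** A positive definite set $\mathcal C$ is TWSD if and only if it is SD on some subspace $X$ with $\dim\mathcal CX<2\dim X$.

Although this resembles the criterion in Theorem 3.7, it is hard to test. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP.

**Theorem 4.5.** Deciding whether a set of rational symmetric matrices containing $I_m$ is TWSD is $\exists\mathbb R$-complete, when $m$ and $L$ are part of the input.

Both theorems are proved in Appendix B.

## 5. The relationships between the weak notions

For pairs, DWSD and TWSD-B coincide [6, 16]. The implication from DWSD to TWSD-B for nonsingular sets is stated in [6, Section 6.4]. However, the theorem invoked there has an additional Jordan block hypothesis, and [6, Figure 2(iii)] marks both directions as undecided. We settle both directions and include singular sets.

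**Theorem 5.1.** For all $m$ and $L$, the TWSD-B tuples form a closed set. Consequently,
$$\text{SD}\ \Longrightarrow\ \text{DWSD}\ \Longrightarrow\ \text{TWSD-B}\ \Longrightarrow\ \text{TWSD}.$$

*Proof.* Let TWSD-B tuples $(A_i^{(k)})_i$ converge to $(A_i)_i$. If the limit is singular, apply Lemma 3.6 and Theorem 3.7.

Otherwise, choose a nonsingular $S=\sum_i\alpha_iA_i$. Then $S_k=\sum_i\alpha_iA_i^{(k)}$ is nonsingular for large $k$. For every real noncommutative polynomial $q$, Theorem 3.2 gives
$$\operatorname{tr}\,q\big(S_k^{-1}A_1^{(k)},\dots,S_k^{-1}A_L^{(k)}\big)^2\ge0.$$
Passing to the limit gives condition (iii) of that theorem for $\mathcal C$.

A DWSD tuple is a limit of SD tuples, so it is TWSD-B. The other implications follow from the definitions. ∎

By Example 4.3, the corresponding closedness statement for TWSD is false.

**Example 5.2** (a nonsingular set that is TWSD-B but not DWSD). Let $\mathcal C=\{S,A_1,A_2\}$, where
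$$S=\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix},\qquad A_1=e_2e_2^{\mathsf T},\qquad A_2=e_2e_3^{\mathsf T}+e_3e_2^{\mathsf T}.$$
Then $M_1=e_2e_2^{\mathsf T}$ and $M_2=e_1e_2^{\mathsf T}+e_2e_3^{\mathsf T}$ are upper triangular, so the set is TWSD-B. These two matrices do not commute. Commutation holds for nonsingular SD sets and passes to nonsingular limits, so the set is not DWSD. The example also shows that the condition in [6, Theorem 3.13] is not necessary.

## 6. Conclusions

TWSD-B has an exact criterion for every finite set and a polynomial-time test for rational input. TWSD holds for all pairs outside one explicit family, but is hard to decide in general. Two questions remain open here.

- Is there a criterion for TWSD when $L\ge3$ and no pencil is positive definite?
- Is deciding TWSD NP-hard for some fixed $L$?

## Appendix A. Long proofs in Section 3

### Proof of Lemma 3.1

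**Step 1: separating the diagonal part.** In a triangularizing basis, let $\lambda^{(1)},\dots,\lambda^{(r)}\in\mathbb R^L$ be the distinct vectors among
$$\big((M_1)_{aa},\dots,(M_L)_{aa}\big),\qquad 1\le a\le m.$$
Choose $c\in\mathbb R^L$ such that the numbers $c^{\mathsf T}\lambda^{(j)}$ are distinct. Put $M=\sum_ic_iM_i$, and let $E_j$ be its spectral projection for the eigenvalue $c^{\mathsf T}\lambda^{(j)}$.

Each $E_j$ is a real polynomial in $M$. Thus $E_j\in\mathfrak A$ and $SE_j$ is symmetric. The matrices
$$N_i=M_i-\sum_j\lambda_i^{(j)}E_j$$
have zero diagonal in the triangularizing basis. So $N_i\in\mathfrak J$, and $SN_i$ is symmetric.

For $j\ne l$ we have $E_j^{\mathsf T}SE_l=SE_jE_l=0$. In the range of each $E_j$, choose a basis in which $S$ is diagonal with entries $\pm1$. After the resulting congruence, $S$ and all the $E_j$ are diagonal, and
$$S^2=I_m,\qquad SN_iS=N_i^{\mathsf T},\qquad A_i=D_i+SN_i,\qquad D_i:=S\sum_j\lambda_i^{(j)}E_j.$$
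If all $N_i$ vanish, as they do when $s=1$, then $\mathcal C$ is SD and we take $P_\varepsilon=I_m$. Otherwise put $C=\max_i\|N_i\|$ and $\eta=C\varepsilon>0$.

**Step 2: two inner products in which the $N_i$ are small.** Let $V_0=\mathbb R^m$ and $V_a=\mathfrak J^a\mathbb R^m$ for $1\le a\le s$. For $0\le a<s$, let $\Pi_a$ be the orthogonal projection onto $V_a\ominus V_{a+1}$. Each $E_j$ is symmetric and preserves every $V_a$, so it commutes with every $\Pi_a$. Define
$$T=\sum_{a=0}^{s-1}\varepsilon^{a-(s-1)/2}\,\Pi_a.$$
Since $N_iV_b\subseteq V_{b+1}$,
$$TN_iT^{-1}=\sum_{a>b}\varepsilon^{a-b}\,\Pi_aN_i\Pi_b.$$
The summands are orthogonal in the Frobenius inner product, so this matrix has norm at most $\eta$. So does its transpose, which equals $(T^{-1}S)N_i(T^{-1}S)^{-1}$. With $H=T^2$ and $K=SH^{-1}S$, we obtain
$$N_i^{\mathsf T}HN_i\preceq\eta^2H,\qquad N_i^{\mathsf T}KN_i\preceq\eta^2K.\tag{3}$$
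Both $H$ and $K$ commute with the $E_j$. Both lie between $\varepsilon^{s-1}I_m$ and $\varepsilon^{1-s}I_m$.

**Step 3: an inner product compatible with $S$.** Put $G=H\#K$. It commutes with the $E_j$ by its defining formula, and it satisfies the same two bounds by monotonicity. Lemma 2.3 also gives
$$SG^{-1}S=(SH^{-1}S)\#(SK^{-1}S)=K\#H=G.\tag{4}$$
By (3),
$$\begin{bmatrix}\eta^2H&N_i^{\mathsf T}GN_i\\N_i^{\mathsf T}GN_i&\eta^2K\end{bmatrix}\succeq
\begin{bmatrix}N_i&0\\0&N_i\end{bmatrix}^{\mathsf T}\begin{bmatrix}H&G\\G&K\end{bmatrix}\begin{bmatrix}N_i&0\\0&N_i\end{bmatrix}\succeq0.$$
The maximality in Lemma 2.3 yields $N_i^{\mathsf T}GN_i\preceq\eta^2G$.

Set $P=P_\varepsilon=G^{-1/2}$. Then $\|P^{-1}N_iP\|_2\le\eta$ and $\operatorname{cond}(P)\le\varepsilon^{-(s-1)}$. Taking positive square roots in (4) gives $SPS=P^{-1}$. Hence $PSP=S$ and $\det P=1$. Since $P$ is symmetric and commutes with the $E_j$,
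$$P^{\mathsf T}A_iP=D_i+SP^{-1}N_iP.$$
The last term has spectral norm at most $C\varepsilon$. ∎

### Proof of Theorem 3.4

For the upper bound, let $P_0$ be the fixed congruence in Lemma 3.1. Normalize $P_0P_\varepsilon$, where $\varepsilon=(\operatorname{cond}(P_0)/\kappa)^{1/(s-1)}$. Its condition number is at most $\kappa$. The transformed matrices are bounded independently of $\varepsilon\le1$, and their off-diagonal parts are $O(\varepsilon)$.

For the lower bound, let $P$ be admissible in the definition of $\delta_R(\kappa)$, with off-diagonal error $\delta$. All constants below are independent of $P$ and $\kappa$. Since $\kappa\ge1$, we may assume that $\delta$ is smaller than a fixed positive constant.

The matrix $S'=P^{\mathsf T}SP$ is bounded and has determinant $\det S$, so its inverse is bounded. As $S'$ is diagonal up to $O(\delta)$, the same is true of its inverse. Therefore each $P^{-1}M_iP$ is bounded and diagonal up to $O(\delta)$. This property passes to $F'=P^{-1}FP$ for each fixed $F\in\mathfrak A$.

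If $F\in\mathfrak J$, then
$$0=\operatorname{tr}(F')^2=\sum_a(F'_{aa})^2+\sum_{a\ne b}F'_{ab}F'_{ba}.$$
Thus $\|\operatorname{diag}F'\|\le\|\operatorname{offdiag}F'\|$, and $F'=O(\delta)$.

Fix $F_1,\dots,F_{s-1}\in\mathfrak J$ with nonzero product. Then
$$0<\|F_1\cdots F_{s-1}\|_2=\|PF_1'\cdots F_{s-1}'P^{-1}\|_2=O(\kappa\,\delta^{s-1}).$$
This gives $\delta\ge c_1\kappa^{-1/(s-1)}$. ∎

## Appendix B. Long proofs in Section 4

### Proof of Theorem 4.2

Write $\mathcal C=\{A,B\}$.

**Case 1: $A$ is singular, or $A^{-1}B$ has a real eigenvalue.** This case follows from [6, Theorem 3.9 and Corollary 4.6]. We include a short argument.

Some nontrivial combination of $A$ and $B$ annihilates a vector $x\ne0$. So $X=\mathbb Rx$ satisfies $\dim\mathcal CX\le1$. If $\mathcal CX=0$, use Lemma 3.5(i). If $x\notin(\mathcal CX)^\perp$, use Lemma 4.1.

Otherwise $(\mathcal CX)^\perp$ is a hyperplane with a basis $x,z_3,\dots,z_m$. Choose $y$ outside it. In the basis
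$$y+kx,\quad y-kx,\quad z_3,\dots,z_m,$$
the off-diagonal entries do not depend on $k$, and the determinant is a nonzero multiple of $k$. By Lemma 2.1 the pair is TWSD.

In the remaining cases $A$ is nonsingular, and the minimal polynomial $f$ of $M=A^{-1}B$ has no real root.

**Case 2: $\deg f>2$.** We construct a vector $u$ such that $A$ is positive definite on the plane spanned by $u$ and $Mu$.

For each monic irreducible factor $g$ of $f$, the matrix $A\,(f/g)(M)$ is symmetric and nonzero. Choose $u_0$ at which none of these finitely many quadratic forms vanishes. Define
$$\phi(F)=u_0^{\mathsf T}AFu_0,\qquad F\in\mathbb R[M].$$
The kernel of the bilinear form $(F,F')\mapsto\phi(FF')$ is an ideal on which $\phi$ vanishes. Every nonzero ideal of $\mathbb R[M]$ contains some $(f/g)(M)$. Hence this bilinear form is nondegenerate.

Since $I_m,M,M^2$ are linearly independent, there is $H\in\mathbb R[M]$ with
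$$\phi(H)=1,\qquad\phi(HM)=0,\qquad\phi(HM^2)=1.$$
After adding a small multiple of $I_m$ to $H$, we may assume that $H$ is invertible and
$$[\phi(HM^{a+b})]_{a,b=0,1}\succ0.\tag{5}$$

Write $H=h(M)$ for a real polynomial $h$, which does not vanish at any root of $f$. Choose a holomorphic square root of $h$ near each root in the upper half-plane, and the conjugate branch near the conjugate root. As $f$ has no real root, Hermite interpolation gives a real polynomial $w$ with $w^2\equiv h\pmod f$.

Put $u=w(M)u_0$. Since $M^{\mathsf T}A=AM$,
$$(M^au)^{\mathsf T}A(M^bu)=\phi(HM^{a+b}).$$
By (5), $X=\operatorname{span}\{u,Mu\}$ has dimension two and $A$ is positive definite on it. So $\mathcal C$ is SD on $X$, and $X\cap(\mathcal CX)^\perp=0$. Finally,
$$\mathcal CX=A\operatorname{span}\{u,Mu,M^2u\}$$
has dimension at most three. By Lemma 4.1 the pair is TWSD.

**Case 3: $f=(x-\alpha)^2+\beta^2$ with $\beta\ne0$.** Replacing $B$ by $(B-\alpha A)/\beta$, we may assume $M^2=-I_m$. Then $m=2n$, and $A+\mathrm iB=A(I_m+\mathrm iM)$ has rank $n$.

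Let $P\in\mathbf{SL}_m(\mathbb R)$ be arbitrary. Put $G=P^{\mathsf T}(A+\mathrm iB)P$ and $\delta=\|\operatorname{offdiag}G\|$. Expanding the determinant of a sum gives
$$2^m\det A=\det(G+\bar G)=\sum_{|I|=|J|}\pm\det G_{I,J}\,\det\bar G_{I^c,J^c}.\tag{6}$$
As $G$ and $\bar G$ have rank $n$, only terms with $|I|=|J|=n$ can be nonzero.

Being complex symmetric of rank $n$, the matrix $G$ factors as $\Theta^{\mathsf T}\Theta$ with $\Theta\in\mathbb C^{n\times m}$. Let $\theta_I$ be the maximal minor of $\Theta$ on the columns $I$. Then $\det G_{I,J}=\theta_I\theta_J$. The modulus of a term in (6) is therefore
$$|\theta_I\theta_J\theta_{I^c}\theta_{J^c}|=|\det G_{I,I^c}|\,|\det G_{J,J^c}|.$$
The two submatrices on the right contain only off-diagonal entries of $G$. By Hadamard's inequality, each determinant has modulus at most $\delta^n$. Hence
$$2^m|\det A|\le\binom mn^2\delta^m\le4^m\delta^m.$$
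So $\delta\ge\frac12|\det A|^{1/m}$ for every $P$, and the pair is not TWSD. ∎

### Proof of Theorem 4.4

A positive definite pencil forces $X\cap(\mathcal CX)^\perp=0$ for every $X$. Sufficiency therefore follows from Lemma 4.1.

For necessity, note that the stated condition is invariant under congruence and depends only on the span. We may thus assume $A_1=I_m$. Write $b(x,y)=(x^{\mathsf T}A_iy)_{i=1}^L$. Lemma 2.1 gives a sequence of bases $p_1,\dots,p_m$ with
$$|\det(p_1,\dots,p_m)|\to\infty,\qquad b(p_a,p_c)=O(1)\quad(a\ne c).\tag{7}$$
We suppress the sequence index. After passing to a subsequence, there is a nonempty index set $I$ such that $\|p_c\|\to\infty$ for $c\in I$, while the other vectors stay bounded.

**Step 1: making the basis asymptotically orthogonal.** For $a\notin I$, write
$$p_a=q_a+\sum_{c\in I}\theta_{ac}p_c,\qquad q_a\perp p_c\quad(c\in I).$$
Let $\Delta=\operatorname{Diag}(\|p_c\|^2)_{c\in I}$. By (7) for $A_1=I_m$, the normal equations for $\theta_a=(\theta_{ac})_c$ have the form $(\Delta+O(1))\theta_a=O(1)$. They give first $\theta_a=O(1)$, and then $\Delta\theta_a=O(1)$. Since $b(p_c,p_c)=O(\|p_c\|^2)$, it follows for $c\in I$ that
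$$b(p_c,q_a)=b(p_c,p_a)-\theta_{ac}b(p_c,p_c)-\sum_{c'\in I\setminus\{c\}}\theta_{ac'}b(p_c,p_{c'})=O(1).$$

The vectors $q_a$ are bounded. Multiply the matrix $(q_a)_{a\notin I}$ on the right by an orthogonal matrix that makes its columns mutually orthogonal. This preserves all the preceding bounds.

Put $q_c=p_c$ for $c\in I$. The bases $q_1,\dots,q_m$ still satisfy (7). Along a subsequence, $q_a/\|q_a\|\to u_a$ for every $a$, and $u_1,\dots,u_m$ is an orthonormal basis.

**Step 2: finding a zero block.** Define a zero-one matrix $\Gamma$ by setting $\Gamma_{ac}=1$ exactly when $a\ne c$ and $b(u_a,u_c)\ne0$. For such a pair, (7) gives $\|q_a\|\|q_c\|=O(1)$.

If a permutation $\pi$ had $\Gamma_{a,\pi(a)}=1$ for all $a$, then $\prod_a\|q_a\|$ would be bounded. By Hadamard's inequality, this contradicts (7).

The Frobenius–König theorem [8] now gives index sets $I_1,I_2$ with $|I_1|+|I_2|=m+1$ such that $\Gamma$ vanishes on $I_1\times I_2$. Put $r=|I_1\cap I_2|\ge1$ and
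$$X=\operatorname{span}\{u_a:a\in I_1\cap I_2\}.$$
These $r$ vectors are pairwise $\mathcal C$-orthogonal. By symmetry of $\Gamma$, they are also $\mathcal C$-orthogonal to the $m+1-2r$ vectors indexed by the symmetric difference of $I_1$ and $I_2$. Hence $\dim\mathcal CX\le2r-1$. ∎

### Proof of Theorem 4.5

By the preceding proof, a set containing $I_m$ is TWSD exactly when the following holds for some $1\le r\le(m+1)/2$. There is an orthogonal matrix whose first $r$ columns are $\mathcal C$-orthogonal to each other and to the next $m+1-2r$ columns. This is an existential formula of polynomial size, so the problem lies in $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether quadratic polynomials with integer coefficients have a common zero $x$ in the unit ball [14]. Homogenize them with a variable $x_0$, and add the equation $\|x\|^2+y^2=x_0^2$ with a new variable $y$. This shows that the following problem is $\exists\mathbb R$-hard: given rational symmetric $n\times n$ matrices $Q_l$, decide whether
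$$z^{\mathsf T}Q_lz=0\quad\text{for all }l\tag{8}$$
has a nonzero real solution.

**Construction.** Put $d=2n$, $N=dn$ and $m=2N+1$. Split $\mathbb R^m$ into coordinate subspaces
$$\mathbb R^m=V_0\oplus V_1\oplus\dots\oplus V_d\oplus W,\qquad V_j\cong\mathbb R^n,\qquad\dim W=N+1-n.$$
Write $U=V_1\oplus\dots\oplus V_d$ and $V=V_0\oplus U$. Let $\mathcal C$ consist of:

1. the identity $I_m$;
2. the matrix $B$ that is zero on $W$ and acts on $V$ by $(Bv)_j=v_{j-1}+v_{j+1}$, where $v_{-1}=v_{d+1}=0$;
3. each $Q_l$, placed on $V_0$ and extended by zero;
4. all $e_ae_c^{\mathsf T}+e_ce_a^{\mathsf T}$ with $e_a\in W$ and $1\le c\le m$.

This set can be constructed in polynomial time.

**If (8) has a nonzero solution, then $\mathcal C$ is TWSD.** Regard the solution $z$ as a vector in $V_0$, and put $X=U\oplus\mathbb Rz$. The forms in items 3 and 4 vanish on $X$. The two remaining forms are SD on $X$ by the spectral theorem. Since $\dim\mathcal CX\le m<2(N+1)=2\dim X$, Theorem 4.4 applies.

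**If (8) has no nonzero solution, then $\mathcal C$ is not TWSD.** Suppose otherwise. Theorem 4.4 gives a subspace $X$ with a $\mathcal C$-orthogonal basis $x_1,\dots,x_r$ and $\dim\mathcal CX\le2r-1$.

If some $x_j$ lies outside $V$, its images under the matrices in item 4 span $\mathbb R^m$. No nonzero vector is then $\mathcal C$-orthogonal to $x_j$. This forces $r=1$ and $m\le1$, which is false.

Thus $X\subseteq V$. Items 1 and 4 give $X\oplus W\subseteq\mathcal CX$. With $Z=(\mathcal CX)^\perp$, we obtain
$$r\ge N+2-n,\qquad Z\subseteq V\ominus X,\qquad\dim Z\ge2(N+1-r).\tag{9}$$

Order the basis so that exactly $x_1,\dots,x_\rho$ have nonzero components $z_1,\dots,z_\rho$ in $V_0$. These components are linearly independent. Indeed, they are pairwise orthogonal for every $Q_l$, so a relation $\sum_j\gamma_jz_j=0$ gives $\gamma_jz_j^{\mathsf T}Q_lz_j=0$ for all $j$ and $l$. Our assumption on (8) then gives $\gamma_j=0$. Hence $\rho\le n$.

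Let $X_0=\operatorname{span}\{x_{\rho+1},\dots,x_r\}\subseteq U$ and $Y=U\ominus X_0$. By (9),
$$\nu:=\dim Y=N-r+\rho\le2n-2<d.\tag{10}$$
The subspace $Z\oplus\operatorname{span}\{x_1,\dots,x_\rho\}$ of $V$ is $\mathcal C$-orthogonal to $X_0$. Its dimension is at least $\rho+\frac12\dim Z\ge\nu+1$. Choose a subspace $T$ of it with dimension exactly $\nu+1$.

Let $\Pi_U$ be the orthogonal projection onto $U$. For every real $\lambda$, the map $\Pi_U(B-\lambda I_m)$ sends $T$ into $Y$. It therefore annihilates a nonzero vector $v(\lambda)\in T$. The components of this vector satisfy
$$v_{j-1}(\lambda)=\lambda v_j(\lambda)-v_{j+1}(\lambda),\qquad1\le j\le d.$$
Consequently $v_d(\lambda)\ne0$, and
$$v_{d-j}(\lambda)=g_j(\lambda)\,v_d(\lambda),\qquad0\le j\le d,$$
where $g_j$ is a fixed monic polynomial of degree $j$.

Take distinct real numbers $\lambda_0,\dots,\lambda_d$. A relation $\sum_t\gamma_tv(\lambda_t)=0$ implies
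$$\sum_t\gamma_t\,g(\lambda_t)\,v_d(\lambda_t)=0$$
for every polynomial $g$ of degree at most $d$. Choosing Lagrange polynomials shows that all $\gamma_t$ vanish. Thus $T$ contains $d+1$ independent vectors, so $\nu\ge d$. This contradicts (10). ∎
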